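# Right-sizing data centers below competitive ratio 2, with or without convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin, Wierman, Andrew and Thereska gave a 3-competitive algorithm for adapting the number of active servers to convex operating costs. The ratio was later reduced to 2, which is optimal if idle servers may cost nothing. We show that it is below 2 whenever they cost something. Let an active server cost at least $e_0$ per timeslot, let waking it cost $\beta$, let the prediction window be $w\ge0$, and put $\gamma=(w+1)e_0/\beta$. We prove that the optimal competitive ratio is $2-\sqrt{2\gamma}+O(\gamma)$ as $\gamma\to0$, uniformly in $w$, and is $1+1/(4\gamma)+O(\gamma^{-2})$ as $w\to\infty$ with $e_0/\beta>0$ fixed. For convex costs and fractional server counts the algorithm is deterministic. With randomization, the same guarantees hold when the cost beyond idle power is any sum of a non-negative nondecreasing term and a non-negative nonincreasing term. They also hold for any number of resource types if, in addition, the costs are submodular.**

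## I. Introduction

An idle server draws a large share of its peak power, so a data center can save energy by putting servers to sleep when load is low. Waking them is also costly, and future load is known only a short time ahead. Lin, Wierman, Andrew and Thereska [1] modeled this trade-off as an online problem with convex operating costs and linear switching costs. Their main theorem says that Lazy Capacity Provisioning, LCP($w$), has competitive ratio exactly 3 for every prediction window $w$.

Later algorithms are 2-competitive [2], [3], and 2 is optimal [4], [5], even with a prediction window [5]. However, these lower bounds allow the idle cost $e_0$ to be arbitrarily small relative to the switching cost $\beta$. Receding horizon control does benefit from $e_0$: it is $(1+1/\gamma)$-competitive, where $\gamma=(w+1)e_0/\beta$ [6]. To our knowledge, the best previous guarantee for general convex costs in terms of these parameters is thus $\min\{2,1+1/\gamma\}$.

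We give three results.

First, we improve this guarantee for every $e_0>0$ and every $w\ge0$ (Section V). Our algorithm, *Salvage Price Provisioning* (SPP), follows offline solutions that receive a random refund for each server left active. Without knowing $e_0$, it has a ratio that is strictly below 2 and at most $1+1/(4\gamma)$. When tuned to $e_0$, its ratio is at most $2-\sqrt{2\gamma}+3\gamma$.

Second, we show that the constants $\sqrt2$ and $1/4$ are optimal. Even for convex costs, no randomized algorithm has a ratio below $2-\sqrt{2\gamma}-\gamma/2$ or below $1+1/(4\gamma+2e_0/\beta+3)$.

Third, for the randomized algorithm we replace convexity by a weaker assumption: the cost beyond idle power splits into a non-negative part that grows with capacity and a non-negative part that shrinks with it (Section II). The result extends, with no loss in the ratio, to any number of resource types when the costs are also submodular. On this whole class the optimal randomized ratio for $e_0=0$ is exactly 2.

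## II. Model formulation

### A. General model

There are $d$ resource types with switching costs $\beta_1,\dots,\beta_d>0$. The states form a closed set $L\subseteq\mathbb R_+^d$ that contains $0$ and is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$.

We identify a state $x$ with its set of active *levels*, $\{(j,v):0\le v<x_j\}$. Levels of type $j$ carry $\beta_j$ times Lebesgue measure, and integrals with no differential are over levels. Then $\vee$ and $\wedge$ are union and intersection, and
$$|x|=\sum_j\beta_jx_j,\qquad |x\setminus x'|=\sum_j\beta_j(x_j-x'_j)^+ .$$
With $x_0=0$, the problem is
$$\underset{x_1,\dots,x_T\in L}{\text{minimize}}\quad cost(X)=\sum_{t=1}^T\big(g_t(x_t)+|x_t\setminus x_{t-1}|\big).\tag{1}$$
Each $g_t:L\to[0,\infty]$ is lower semicontinuous and not identically $\infty$. An instance is *admissible with idle rate* $\varepsilon\ge0$ if each $g_t$ satisfies two conditions.

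* **Monotone split.** $g_t(x)=\varepsilon|x|+E_t(x)+D_t(x)$, where $E_t$ is nondecreasing, $D_t$ is nonincreasing, and both take values in $[0,\infty]$.
* **Submodularity.** $g_t(x\vee x')+g_t(x\wedge x')\le g_t(x)+g_t(x')$. This is automatic when $d=1$.

For $t\le0$ and $t>T$ we add dummy timeslots, in which $g_t(0)=0$ and $g_t=\infty$ elsewhere. These satisfy both conditions.

An online algorithm chooses $x_t$ knowing the functions up to $g_{t+w}$. It is *$r$-competitive* if its expected cost is at most $r\cdot OPT$ on every instance fixed in advance, where $OPT$ is the value of (1). Throughout,
$$\gamma=(w+1)\varepsilon .$$

### B. Special cases

*1) Convex costs.* The model of [1] has $d=1$, $L=[0,\infty)$ and convex $g_t$. Let $e_0\ge0$ satisfy $g_t(x)\ge e_0x$ for all $t$ and $x$; the value $e_0=0$ always does. Every such instance with lower semicontinuous costs is admissible with $\varepsilon=e_0/\beta$.

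To see this, put $f(x)=g_t(x)-e_0x$ and $D_t(x)=\inf_{y\le x}f(y)$. Let $E_t=f-D_t$ where $D_t$ is finite, and $E_t=0$ elsewhere. If $E_t(x)>0$, then $f(y)<f(x)$ for some $y<x$. By convexity, $f$ is then nondecreasing on $[x,\infty)$, so $D_t$ is constant there. Hence $E_t$ is nondecreasing.

*2) Nonconvex costs.* For $d=1$, the energy bill $E_t$ may include volume discounts or a fixed charge per rack. The performance penalty $D_t$ may be a step function specified by a service agreement. Taking $L=\{0,\dots,M\}$ makes the server counts integral.

*3) Complementary resources.* In a multi-tier service, let $D_{t,j}(x_j)$ be a nonincreasing penalty for tier $j$. Then $D_t$ may be the sum or the maximum of these penalties, and $E_t$ may be a concave nondecreasing function of total power. Constraints $x_i\le kx_j$, such as "each switch supports $k$ servers", can be built into $L$. Interchangeable server types that share one load generally do not give submodular costs, and are not covered.

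## III. Existing guarantees

We compare against the following results. Our proofs do not use them.

**Theorem 1.** *Consider the scalar convex model.*

*(a) LCP($w$) has competitive ratio 3 for every $w$ [1].*

*(b) There is a deterministic 2-competitive algorithm [3] (see also [2]), and for $e_0=0$ no smaller ratio is possible [4], [5].*

*(c) Receding horizon control is $(1+1/\gamma)$-competitive [6].*

The algorithms in (b) use the history but not the window. The algorithm in (c) uses the window but remembers only its current state. The offline structure below lets us use both.

## IV. The optimal offline solution with a salvage price

Suppose that service ends at time $t$, and that a fraction $\theta\in[0,1)$ of the switching cost is refunded for every level still active. This gives the problem
$$V_t(\theta)=\min_{x_1,\dots,x_t\in L}\ \sum_{\tau=1}^t\big(g_\tau(x_\tau)+|x_\tau\setminus x_{\tau-1}|\big)-\theta|x_t|.\tag{2}$$
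In the scalar convex model, the prices $\theta=0$ and $\theta=1$ give the problems that define LCP's lower and upper bounds. We use the prices in between.

Define the *work function*
$$W_t(x)=\min_{x_1,\dots,x_t\in L}\ \sum_{\tau=1}^t\big(g_\tau(x_\tau)+|x_\tau\setminus x_{\tau-1}|\big)+|x\setminus x_t|,$$
with $W_t(x)=|x|$ for $t\le0$. It is finite and nondecreasing in $x$, and $W_t(0)$ is the optimal cost up to time $t$.

**Lemma 1.** *Problem (2) has a greatest solution $Z^t(\theta)$, which is nondecreasing in $\theta$. Its last entry $x_t(\theta)$ minimizes $W_t(x)-\theta|x|$ over $L$, and the minimum is $V_t(\theta)$. The function $W_t$ is submodular.*

For $t\le0$ put $x_t(\theta)=0$. Each level $\ell$ has a *threshold price*
$$\pi_t(\ell)=\inf\{\theta\in[0,1):\ell\in x_t(\theta)\},$$
with $\inf\emptyset=1$. These prices give a linear lower bound on the work function.

**Theorem 2.** *For every $y\in L$,*
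$$W_t(y)\ge W_t(0)+\int_y\pi_t,$$
*with equality if $y=x_t(\theta)$ for some $\theta\in[0,1)$.*

Both statements are forms of classical facts about submodular minimization, due to Topkis [16] and Fujishige [17]. Appendix A proves them in our setting.

## V. Salvage price provisioning

The algorithm has a margin parameter $h\in[0,1/2)$.

**Algorithm 1. *Salvage Price Provisioning, SPP($w,h$).***

1. *Draw, once and independently, a price $\theta$ uniformly from $(h,1-h)$ and an offset $\sigma$ uniformly from $\{0,\dots,w\}$.*
2. *Divide time into blocks $(a,b]$, where $a\equiv\sigma\pmod{w+1}$ and $b=a+w+1$.*
3. *In each timeslot $t\in(a,b]$, use the $t$-th entry of $Z^b(\theta)$.*

The algorithm is online, because $g_b$ is known at time $a+1$. If $L$ is convex, its *deterministic version* uses in each timeslot the mean of this state over $\theta$ and $\sigma$.

The random price comes from Randomly Biased Greedy [2], and the staggered blocks come from Averaging Fixed Horizon Control [6]. Our contribution lies in the analysis of their combination and in the margin $h$.

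For $c\ge0$, define
$$\alpha(c)=1+c-\sqrt{c^2+2c}.$$
This function decreases strictly from $\alpha(0)=1$ towards $0$. Our main theorem is proven in Appendix B.

**Theorem 3.** *Let $0\le h\le w\varepsilon$ and $h<1/2$. On admissible instances with idle rate $\varepsilon$, in any dimension, SPP($w,h$) has competitive ratio at most*
$$1+\frac1{1-2h}\min\left\{\alpha(h+\varepsilon),\ \frac{(1-h)^2}{4\gamma}\right\},\tag{3}$$
*where the second term is $\infty$ if $\gamma=0$. If $L$ and all $g_t$ are also convex, the deterministic version has the same guarantee.*

The choice $h=0$ needs no knowledge of $\varepsilon$, and gives the ratio
$$1+\min\{\alpha(\varepsilon),\ 1/(4\gamma)\}.$$
This is at most 2, and it is strictly less than $\min\{2,1+1/\gamma\}$ whenever $\varepsilon>0$.

A positive margin helps when $\gamma$ is small. A level that is needed only in the first or last timeslot of a block accumulates little idle cost within that block. Excluding the extreme prices compensates for this in the analysis.

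The following lower bounds are proven in Appendix C.

**Theorem 4.** *For every $w\ge0$ and $\varepsilon\ge0$, every randomized online algorithm has competitive ratio at least*
$$\max\left\{2-\sqrt{2\gamma}-\frac\gamma2,\ \ 1+\frac1{4\gamma+2\varepsilon+3}\right\}$$
*on scalar convex instances with idle rate $\varepsilon$.*

**Corollary 1.** *Fix $w$ and $\varepsilon$. Let $CR^*$ be the optimal ratio either of deterministic algorithms on scalar convex instances, or of randomized algorithms on all admissible instances. In both cases,*
$$2-\sqrt{2\gamma}-\frac\gamma2\le CR^*\le2-\sqrt{2\gamma}+3\gamma,$$
$$1+\frac1{4\gamma+2\varepsilon+3}\le CR^*\le1+\frac1{4\gamma}.$$

Thus, to leading order in both limits, the nonconvex and multi-resource instances of Section II are no harder than scalar convex ones.

## VI. A numerical illustration

The experiments of [1] use ten-minute timeslots and $\beta=6e_0$. The table evaluates the worst-case bounds for these parameters. Upper bounds are rounded up and lower bounds are rounded down.

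| Window $w$ | 0 | 2 | 5 | 11 |
|---|---|---|---|---|
| Guarantee for LCP($w$) in [1] | 3 | 3 | 3 | 3 |
| Best of Theorem 1 | 2 | 2 | 2 | 1.50 |
| SPP($w,0$), Theorem 3 | 1.57 | 1.50 | 1.25 | 1.13 |
| Lower bound, Theorem 4 | 1.33 | 1.18 | 1.13 | 1.08 |

## VII. Related work

The closest work is that behind Theorem 1. For scalar convex costs, SPP($0,0$) is essentially Randomly Biased Greedy [2], and its mean is the one-dimensional case of Sellke's functional Steiner point [13]. Like the lower bounds of [4], [5], our first lower bound uses two-state instances and a reference algorithm that tracks the work function. We use a random input whose step size is tuned to the idle cost.

Ratios below 2 with short windows were known for special costs. For servers with fixed power and a hard capacity, Lu, Chen and Andrew [7] obtain such ratios through rent-or-buy problems. Idle cost and lookahead also determine the guarantees for on/off generator scheduling in [8], [9]. Lin, Goel and Wierman [10] obtain ratios $1+O(1/w)$ for nonconvex costs under a growth condition, also using randomized block boundaries. Shi, Lin and Jiao [11] combine lookahead with regularization terms at block boundaries. Zhang, Zheng and Shroff [12] give an instance-dependent refinement of the ratio $1+\beta/e_0$.

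In dimension $d$, general convex costs admit the ratio $d+1$ [13], and linear growth is necessary in every norm [14]. For $d$ interchangeable server types with integral counts, Albers and Quedenfeld [15] give deterministic ratios arbitrarily close to $2d+1$. A dimension-free bound therefore requires some structure, such as that of Section II.

## VIII. Summary and concluding remarks

Any positive idle cost brings the competitive ratio of convex right-sizing below 2. We have determined the leading term of the improvement when $\gamma$ is small, and the leading term of the excess over 1 when the window is long. With randomization, the guarantees need only a monotone split and submodularity.

Our bounds do not meet for intermediate $\gamma$, where the exact ratio remains open. Also, [1] bounds the excess cost of LCP by twice the optimal solution's switching cost. We improve the competitive ratio, but do not claim that inequality for SPP.

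## Appendix A: Analysis of the offline solution

*Proof of Lemma 1.* Let $F_\theta$ be the objective of (2). The switching cost of a trajectory is at least $\max_\tau|x_\tau|$, so $F_\theta\ge(1-\theta)\max_\tau|x_\tau|$. By lower semicontinuity, the minimizers form a nonempty compact set. The minimum defining $W_t$ is attained for the same reason.

The function $(u,v)\mapsto(u-v)^+$ is submodular, and hence so is $F_0$. For $\theta\le\theta'$ and trajectories $z,z'$, it follows that
$$F_{\theta'}(z\vee z')+F_\theta(z\wedge z')\le F_{\theta'}(z')+F_\theta(z).$$
So if $z$ minimizes $F_\theta$ and $z'$ minimizes $F_{\theta'}$, then $z\vee z'$ minimizes $F_{\theta'}$. Taking $\theta=\theta'$ and using compactness gives a greatest minimizer. Taking $\theta<\theta'$ gives monotonicity.

Similarly, the join and meet of trajectories attaining $W_t(x)$ and $W_t(x')$ show that $W_t$ is submodular. Finally, all states satisfy
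$$|x\setminus x'|-\theta|x|\ge-\theta|x'|.\tag{4}$$
Hence $W_t(x)-\theta|x|\ge V_t(\theta)$, and $Z^t(\theta)$ gives equality at $x=x_t(\theta)$. ∎

*Proof of Theorem 2.* Drop the subscript $t$. For $\phi<\theta$, Lemma 1 gives
$$(\theta-\phi)|x(\phi)|\le V(\phi)-V(\theta)\le(\theta-\phi)|x(\theta)|.$$
Since $V(0)=W(0)$, we obtain
$$V(\theta)=W(0)-\int_0^\theta|x(\phi)|\,d\phi.\tag{5}$$
Therefore
$$W(x(\theta))=W(0)+\int_0^\theta|x(\theta)\setminus x(\phi)|\,d\phi=W(0)+\int_{x(\theta)}\pi .$$

For general $y$, fix $n$. Put $y_i=y\wedge x(i/n)$ for $0\le i<n$, and $y_n=y$. Submodularity and the optimality of $x(i/n)$ give
$$W(y_{i+1})-W(y_i)\ge W\big(y_{i+1}\vee x(i/n)\big)-W\big(x(i/n)\big)\ge\frac in|y_{i+1}\setminus y_i|.$$
We have $\pi\le(i+1)/n$ on $y_{i+1}$ and $\pi=0$ on $y_0$. Summing and using $W(y_0)\ge W(0)$ yields $W(y)\ge W(0)+\int_y\pi-|y|/n$. Let $n\to\infty$. ∎

## Appendix B: Analysis of salvage price provisioning

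Consider the blocks $(a,b]$ with $b\ge1$ and $a\le T$. The first has $a\le0$ and the last has $b>T$. At these two outer boundaries, $x_t(\theta)=0$ and $\pi_t\equiv1$.

For a given block, let $z(\theta)=(z_{a+1},\dots,z_b)$ be the part of $Z^b(\theta)$ that the algorithm uses, and write $y(\theta)=z_{a+1}(\theta)$. Minimizing first over the timeslots up to $a$ shows that $z(\theta)$ minimizes
$$J_\theta(z)=W_a(z_{a+1})+\sum_{t=a+1}^bg_t(z_t)+\sum_{t=a+2}^b|z_t\setminus z_{t-1}|-\theta|z_b|,\tag{6}$$
with value $V_b(\theta)$. Define the threshold $\kappa(\ell)=\inf\{\theta:\ell\in y(\theta)\}$, again with $\inf\emptyset=1$.

By (5) and $V_t\ge0$,
$$\int(1-\pi_t)=\int_0^1|x_t(\theta)|\,d\theta<\infty.$$
Also $|y(\theta)|\le V_b(\theta)+\theta|x_b(\theta)|\le W_b(0)+|x_b(\theta)|$, so $1-\kappa$ is integrable too.

We first locate the algorithm's excess cost at the block boundaries.

**Lemma 2.** *For all $\theta$ and $\sigma$, the algorithm's cost is at most*
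$$OPT+\sum_{\text{blocks}}\left(\int_{y(\theta)\setminus x_a(\theta)}(1-\pi_a)+\int_{x_a(\theta)\setminus y(\theta)}\pi_a\right).$$

*Proof.* The algorithm enters the block in state $x=x_a(\theta)$ and moves to $y=y(\theta)$. By (6) and Lemma 1, it pays $|y\setminus x|+W_b(x_b(\theta))-W_a(y)$ during the block. Summing over blocks gives
$$OPT+\sum_{\text{blocks}}\big(|y\setminus x|+W_a(x)-W_a(y)\big).$$
By Theorem 2, $W_a(x)-W_a(y)\le\int_x\pi_a-\int_y\pi_a$. ∎

The next lemma is the main step. It charges an amortized form of this excess to the growth of the optimal cost over the block.

Let $H(v)=v-v^2/2$. Since $(1-\alpha(c))^2=2c\,\alpha(c)$, we have
$$\alpha(c)(c+v)-H(v)=\tfrac12\big(v-1+\alpha(c)\big)^2\ge0.\tag{7}$$
For $\pi,\kappa,\rho\in[0,1]$, let $P,Q,R$ be their respective projections onto $[h,1-h]$, and define
$$\Psi(\pi,\kappa,\rho)=(P-Q)^+-\tfrac12(P-Q)^2+\tfrac12(Q^2-R^2).$$

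**Lemma 3.** *Let $0\le h\le w\varepsilon$, $h<1/2$ and $c=h+\varepsilon$. For each block,*
$$\int\Psi(\pi_a,\kappa,\pi_b)\le\alpha(c)\big(W_b(0)-W_a(0)\big).$$

*Proof.* We raise the price in small steps. The penalty $\sum_tD_t(z_t(\theta))$ then falls, and its total fall is at most its value at price $0$. We distribute this fall among the levels that become active.

*Step 1: a grid of prices.* Fix $n$ and let $\theta_i=i/n$ for $0\le i<n$. Write $W=W_a$ and
$$z^i=z(\theta_i),\qquad y^i=y(\theta_i),\qquad x^i=x_a(\theta_i),\qquad \bar z^i=\bigvee_{t=a+1}^b z^i_t .$$
Set all of these to $0$ for $i=-1$.

Let $\pi^n(\ell)$, $\kappa^n(\ell)$ and $\rho^n(\ell)$ be the first grid prices at which $\ell$ belongs to $x^i$, $y^i$ and $z^i_b$ respectively, or $1$ if there is none. Then $0\le\pi^n-\pi_a\le\min\{1/n,1-\pi_a\}$, so $\pi^n\to\pi_a$ in $L^1$. Likewise $\kappa^n-\kappa$ and $\rho^n-\pi_b$ tend to $0$ in $L^1$.

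For a trajectory $z$ on the block, put $E(z)=\sum_tE_t(z_t)$, $D(z)=\sum_tD_t(z_t)$ and
$$N_\ell(z)=\varepsilon\sum_{t=a+1}^b\mathbf 1[\ell\in z_t]+\sum_{t=a+2}^b\mathbf 1[\ell\in z_t\setminus z_{t-1}].$$
Then
$$J_\theta(z)=W(z_{a+1})+\int N_\ell(z)+E(z)+D(z)-\theta|z_b|.$$

*Step 2: a comparison trajectory.* Define
$$K^i=y^{i-1}\vee\big(x^i\wedge(\bar z^{i-1}\vee y^i)\big),\qquad \hat z^i_t=z^{i-1}_t\vee(z^i_t\wedge K^i).$$
The states $K^i$ are nondecreasing in $i$. The trajectory $\hat z^i$ lies in $L$. It agrees with $z^i$ on levels in $K^i$ and with $z^{i-1}$ on all other levels. Its first entry is $\hat y^i=y^{i-1}\vee(y^i\wedge x^i)$. Put
$$\Gamma_i=W(y^i)-W(\hat y^i)+\int_{\ell\notin K^i}\Big(N_\ell(z^i)-N_\ell(z^{i-1})-\theta_i\mathbf 1[\ell\in z^i_b\setminus z^{i-1}_b]\Big).$$

For $i\ge1$ we have $z^{i-1}\le\hat z^i\le z^i$. Hence $E(\hat z^i)\le E(z^i)<\infty$ and $D(\hat z^i)\le D(z^{i-1})<\infty$. The inequality $J_{\theta_i}(z^i)\le J_{\theta_i}(\hat z^i)$ therefore gives
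$$\Gamma_i\le D(z^{i-1})-D(z^i).$$
For $i=0$, we have $J_0(z^0)=W_b(0)$, $W(\hat y^0)\ge W(0)$, and $E,N_\ell\ge0$. These give
$$\Gamma_0\le W_b(0)-W_a(0)-D(z^0).$$
Since $D\ge0$, summing yields
$$\sum_{i=0}^{n-1}\Gamma_i\le W_b(0)-W_a(0).\tag{8}$$

*Step 3: the work function terms.* Let $A^i=y^i\vee x^i$ and $B^i=y^{i-1}\vee x^i$. Then $y^i\wedge B^i=\hat y^i$ and $y^i\vee B^i=A^i$, so submodularity gives
$$W(y^i)-W(\hat y^i)\ge W(A^i)-W(B^i).$$
Also $B^i=A^{i-1}\vee x^i$. Submodularity and the optimality of $x^i$ give
$$W(B^i)-W(A^{i-1})\le W(x^i)-W(x^i\wedge A^{i-1})\le\theta_i|x^i\setminus A^{i-1}|.$$
Combine these inequalities, sum over $i$, and apply Theorem 2 to $A^{n-1}$:
$$\sum_i\big(W(y^i)-W(\hat y^i)\big)\ge\int_{A^{n-1}}\pi_a-\sum_i\theta_i|x^i\setminus A^{i-1}|.$$
The set $x^i\setminus A^{i-1}$ consists of the levels with $\pi^n=\theta_i\le\kappa^n$. The levels of $A^{n-1}$ in none of these sets are exactly those with $\kappa^n<\pi^n$. Hence
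$$\sum_i\big(W(y^i)-W(\hat y^i)\big)\ge\int_{\{\kappa^n<\pi^n\}}\pi^n-\int(\pi^n-\pi_a).\tag{9}$$

*Step 4: the credit of a level.* For a level $\ell$, let $k$ be the last index in $\{0,\dots,n-1\}$ with $\ell\notin K^k$, or $k=-1$ if there is none. The contributions of $\ell$ to the integrals in the $\Gamma_i$ telescope over $i\le k$. Define
$$C(\ell)=\pi^n\mathbf 1[\kappa^n<\pi^n]+N_\ell(z^k)-\rho^n\mathbf 1[\ell\in z^k_b].$$
By (8) and (9),
$$\int C\le W_b(0)-W_a(0)+\int(\pi^n-\pi_a).\tag{10}$$

We claim that $\Psi(\pi^n,\kappa^n,\rho^n)\le\alpha(c)\,C(\ell)$ for every level. Fix $\ell$ and drop the superscript $n$.

*Case (i): $\kappa<\pi$.* The level is outside $K^i$ when $\theta_i\le\kappa$, and inside it afterwards. So $\theta_k=\kappa$ and $\ell\in y^k$.

If $\rho>\kappa$, then $\ell\notin z^k_b$, and $C\ge\pi+\varepsilon=\pi+c-h$.

If $\rho\le\kappa$, then under $z^k$ the level is active in the first and last timeslots of the block. It is either active throughout or woken within the block. Thus $N_\ell(z^k)\ge\min\{\gamma,1+\varepsilon\}\ge c$, and $C\ge\pi+c-\rho$.

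In both situations,
$$C\ge c+\pi-\max\{h,\min\{\kappa,\rho\}\}\ge0.$$
Let $M=\min\{Q,R\}$. Since $Q\le P$,
$$\Psi=H(P-Q)+\tfrac12(Q^2-R^2)\le H(P-M).$$
For $R\ge Q$ this is immediate. For $R<Q$ it follows from
$$H(P-R)-H(P-Q)=\int_R^Q(1-P+v)\,dv\ge\int_R^Qv\,dv.$$
If $M=P$, then $\Psi\le0$ and the claim holds. Otherwise $P>h$ and $M<1-h$. Then $\pi\ge P$ and $M=\max\{h,\min\{\kappa,\rho\}\}$. So $C\ge c+P-M$, and (7) proves the claim.

*Case (ii): $\kappa\ge\pi$.* Here $\ell\in y^i$ implies $\ell\in x^i$, and hence $\ell\in K^i$. So $\ell\notin y^k$. If $\ell\notin\bar z^k$, then $C=0$. If $\ell\in\bar z^k$, the level is woken within the block, so $C\ge1+\varepsilon-\rho\ge0$.

Since $Q\ge P$, we have $\Psi\le(Q^2-R^2)/2$. This proves the claim if $R\ge Q$.

Suppose $R<Q$. Then $\rho<\kappa$ and $\rho\le R$. Let $j$ be the first index with $\ell\in\bar z^j$. It satisfies $\theta_j\le\rho<\kappa$, so $\ell\notin\bar z^{j-1}\vee y^j$, and hence $\ell\notin K^j$. Therefore $k\ge j$ and $\ell\in\bar z^k$. With $v=1-h-R$, we obtain
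$$C\ge1+\varepsilon-R=c+v,\qquad \Psi\le\tfrac12\big((1-h)^2-R^2\big)=H(v)-hv\le H(v).$$
Again (7) proves the claim.

Finally, integrate the claim, apply (10), and let $n\to\infty$. The function $\Psi$ is Lipschitz and vanishes at $(1,1,1)$, so the $L^1$ convergence in Step 1 completes the proof. ∎

*Proof of Theorem 3.* Let $s=1-2h$. Fix a block and a level, and let $P,Q,R$ be the projections of $\pi_a,\kappa,\pi_b$ onto $[h,1-h]$.

Over the choice of $\theta$, the level lies in $y(\theta)\setminus x_a(\theta)$ with probability $(P-Q)^+/s$. It lies in $x_a(\theta)\setminus y(\theta)$ with probability $(Q-P)^+/s$. Its expected contribution to the sum in Lemma 2 is therefore $\xi/s$, where
$$\xi=(1-\pi_a)(P-Q)^++\pi_a(Q-P)^+\le(1-P)(P-Q)^++P(Q-P)^+.\tag{11}$$
The inequality holds because $P>Q$ implies $\pi_a\ge P$, while $P<Q$ implies $\pi_a\le P$.

*First bound.* The right side of (11) equals $\Psi(\pi_a,\kappa,\pi_b)+(R^2-P^2)/2$. The terms $(R^2-P^2)/2$ telescope to zero over the blocks, because all thresholds equal 1 at the outer boundaries. By Lemma 3, for every offset the expected excess over $OPT$ is at most
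$$\frac{\alpha(h+\varepsilon)}s\sum_{\text{blocks}}\big(W_b(0)-W_a(0)\big)=\frac{\alpha(h+\varepsilon)}s\,OPT.$$

*Second bound.* Assume $\varepsilon>0$. If $\pi_a=1$, then $\xi=0$. In any case, (11) gives
$$\xi\le\max\{(1-P)(P-h),\ P(1-h-P)\}\le(1-h)^2/4.$$
Each time $t$ is a block boundary with probability $1/(w+1)$. The expected excess is therefore at most
$$\frac{(1-h)^2}{4s(w+1)}\sum_{t=1}^T\big|\{\pi_t<1\}\big|.\tag{12}$$
Applying (4) to the last step of $Z^t(\theta)$ gives
$$V_t(\theta)\ge V_{t-1}(\theta)+g_t(x_t(\theta))\ge V_{t-1}(\theta)+\varepsilon|x_t(\theta)|.$$
Hence $\varepsilon\sum_t|x_t(\theta)|\le V_T(\theta)\le OPT$. Letting $\theta\uparrow1$ bounds the sum in (12) by $OPT/\varepsilon$. This proves (3).

If $L$ and the $g_t$ are convex, then $cost(\cdot)$ is convex. Jensen's inequality transfers the bound to the mean trajectory. ∎

*Proof of Corollary 1.* The lower bounds are Theorem 4. The choice $h=0$ gives the upper bounds $2$ and $1+1/(4\gamma)$. For $\gamma\ge2/9$ we have $2\le2-\sqrt{2\gamma}+3\gamma$, so only $\gamma<2/9$ remains.

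In that range take $h=w\varepsilon\le\gamma$. Since $\sqrt{2\gamma}\ge3\gamma$,
$$(1-2\gamma)(1-\sqrt{2\gamma}+3\gamma)=1+\gamma-\sqrt{2\gamma}+2\gamma(\sqrt{2\gamma}-3\gamma)\ge\alpha(\gamma).$$
So (3) is at most $2-\sqrt{2\gamma}+3\gamma$. ∎

## Appendix C: Lower bounds

Normalize $\beta=1$. All instances below have the convex costs
$$g_t(x)=\varepsilon x+p_t(1-x)^+,\qquad p_t\ge0.\tag{13}$$
Truncating states at 1 cannot increase the cost, so we assume $x_t\in[0,1]$. We begin with the case of no lookahead.

**Lemma 4.** *Let $w=0$, $0<\varepsilon\le1$ and $\eta=\varepsilon/(1+\varepsilon)$. On instances (13), every randomized algorithm has ratio at least $2-\sqrt{2\eta}-\eta/2$, even if it knows $T$.*

*Proof.* Let $\alpha=\alpha(\varepsilon)$ and $\delta=1-\alpha$. We generate a random instance from bits $\nu_t$ and a state $u_t\in[0,1]$, starting with $u_0=0$ and $\nu_1=0$. Put
$$r_t=\begin{cases}-\varepsilon&\text{if }\nu_t=0,\\ \delta&\text{if }\nu_t=1\text{ and }u_{t-1}+\delta<1,\\ 1&\text{otherwise (a spike).}\end{cases}$$
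Set $p_t=r_t+\varepsilon$, so that $g_t(x)=p_t-r_tx$ on $[0,1]$. Let $u_t$ be the projection of $u_{t-1}+r_t$ onto $[0,1]$, and write $\Delta_t=u_t-u_{t-1}$. Given the past, let $\nu_{t+1}=1$ with probability $\nu_t-r_t\in\{\varepsilon,1-\delta,0\}$.

*The online cost.* Every trajectory satisfies
$$\begin{aligned}cost(X)&\ge\sum_t\big(p_t-r_tx_t+\nu_t(x_t-x_{t-1})\big)\\&=\sum_tp_t+\sum_tx_t(\nu_t-r_t-\nu_{t+1})+\nu_{T+1}x_T.\end{aligned}$$
For an online trajectory the middle sum has mean zero. So every online algorithm has expected cost at least $\Pi:=\mathbb E\sum_tp_t$.

The trajectory $U=(u_t)$ is itself online. For it the inequality is an equality, since $\nu_t\Delta_t=\Delta_t^+$. Hence
$$\Pi\ge\mathbb E\,cost(U)-1.\tag{14}$$

*The offline cost.* Restrict the states to $\{0,1\}$. The work function of the restricted problem satisfies
$$W_t(0)=\min\{W_{t-1}(0)+p_t,\ W_{t-1}(1)+\varepsilon\},$$
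$$W_t(1)=\min\{W_{t-1}(0)+p_t+1,\ W_{t-1}(1)+\varepsilon\}.$$
By induction, $W_t(1)-W_t(0)=1-u_t$ and $W_t(0)-W_{t-1}(0)=\nu_t(\varepsilon+\Delta_t)$. Thus
$$OPT\le G:=\sum_t\nu_t(\varepsilon+\Delta_t).$$
The difference $p_t-\nu_t(\varepsilon+\Delta_t)$ is zero except at a spike, where it equals $u_{t-1}\ge\alpha$. If $S$ is the number of spikes, then
$$\alpha\,\mathbb ES\le\Pi-\mathbb EG.\tag{15}$$

*The cost of $U$.* In each of the three cases, $g_t(u_t)=\nu_t(\varepsilon+\Delta_t)-u_t\Delta_t$. Also $\sum_tu_t\Delta_t=\frac12u_T^2+\frac12\sum_t\Delta_t^2$. Therefore
$$cost(U)\ge G+\sum_{\nu_t=1}H(\Delta_t)-\tfrac12\sum_{\nu_t=0}\Delta_t^2-\tfrac12 .$$
If $\nu_t=1$ and there is no spike, then $\Delta_t=\delta$, and (7) gives $H(\Delta_t)=\alpha(\varepsilon+\Delta_t)$, where $\alpha$ multiplies the bracket. At a spike $0\le\Delta_t\le\delta$, so $H(\Delta_t)$ falls short of this product by at most $\delta^2/2=\alpha\varepsilon$.

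Each downward step has size at most $\varepsilon$, and their total size is at most $\sum_t\Delta_t^+\le G$. Hence
$$cost(U)\ge(1+\alpha-\varepsilon/2)\,G-\varepsilon\alpha S-\tfrac12.$$
Combining this with (14) and (15) gives
$$(1+\varepsilon)\Pi\ge(1+\alpha+\varepsilon/2)\,\mathbb EG-\tfrac32 .$$

Each pair of consecutive timeslots contains a bit equal to 1 with probability at least $\varepsilon$, so $\mathbb EG\to\infty$ as $T\to\infty$. An $r$-competitive algorithm satisfies $\Pi\le r\,\mathbb EG$. Thus
$$r\ge\frac{1+\alpha+\varepsilon/2}{1+\varepsilon}=2-\sqrt{2\eta-\eta^2}-\frac\eta2\ge2-\sqrt{2\eta}-\frac\eta2.\qquad∎$$

*Proof of Theorem 4.* We treat the two bounds in turn.

*First bound.* For $\gamma>1/2$ the bound is below 1. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$, since an instance with a positive idle rate also has idle rate $0$. So assume $0<\gamma\le1/2$.

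Put $\lambda=1-w\varepsilon$ and $\varepsilon'=\gamma/\lambda\le1$. Take an instance (13) with idle rate $\varepsilon'$ and weights $p'_k$. Replace its $k$-th timeslot by a round of $w+1$ timeslots with idle rate $\varepsilon$. The first $w$ have weight $0$, and the last has weight $\lambda p'_k$.

Let $\chi_k$ be a trajectory's state at the end of round $k$, with $\chi_0=0$. Let $\mu$ be the minimum of $\chi_{k-1}$ and the states in round $k$. The round costs at least
$$w\varepsilon\mu+(\chi_k-\mu)+\varepsilon\chi_k+\lambda p'_k(1-\chi_k).$$
Since $\mu\le\min\{\chi_{k-1},\chi_k\}$, this is at least
$$\lambda\big(\varepsilon'\chi_k+p'_k(1-\chi_k)+(\chi_k-\chi_{k-1})^+\big).$$
An offline trajectory attains equality by holding $\min\{\chi_{k-1},\chi_k\}$ in the first $w$ timeslots. An algorithm with window $w$ chooses $\chi_k$ before it sees $p'_{k+1}$.

An $r$-competitive algorithm with window $w$ therefore yields an $r$-competitive algorithm with window $0$ for instances (13) with idle rate $\varepsilon'$. Apply Lemma 4, noting that
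$$\eta=\frac{\varepsilon'}{1+\varepsilon'}=\frac\gamma{1+\varepsilon}\le\gamma.$$

*Second bound.* Consider two instances (13) with $T=w+2$. Both have $p_1=\varepsilon+1/2$ and $p_2=\dots=p_{w+1}=\varepsilon$. The first has $p_T=0$, and the second has $p_T=1+\varepsilon$. The algorithm cannot distinguish them at time 1, so $q=\mathbb Ex_1$ is the same in both.

In either instance, the first $w+1$ timeslots have expected operating cost $\gamma+(1-q)/2$. In the first instance the expected switching cost is at least $q$. In the second, the total switching cost and the last operating cost add up to at least $x_T+(1+\varepsilon-x_T)=1+\varepsilon$. So the two expected costs sum to at least $2\gamma+\varepsilon+2$.

Staying at $0$ in the first instance and at $1$ in the second costs $2\gamma+\varepsilon+3/2$ in total. The competitive ratio is therefore at least
$$\frac{2\gamma+\varepsilon+2}{2\gamma+\varepsilon+3/2}=1+\frac1{4\gamma+2\varepsilon+3}.\qquad∎$$
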